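# Global Identifiability of Blind Linear Inverse Problems via ℓ₁ and Matrix Volume Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Huang showed that minimizing the volume of a dictionary under ℓ₁ constraints identifies it globally. We show that this principle extends to arbitrary families of invertible operators. Suppose one vector $x=A^\natural s^\natural\in\mathbb R^N$ is observed, where $s^\natural$ is Bernoulli-Gaussian of any fixed density below one and $A^\natural$ lies in a family with $d$ parameters and condition numbers at most $\kappa$. If $N\gtrsim d\log^2\kappa$, every global minimizer recovers the operator and the input to any prescribed accuracy, up to scale and a signed permutation. The family need not be incoherent, random or generic. For convolutive dictionaries we prove exact recovery: $k$ sources mixed by filters which, together with their inverses, have memory $\ell$ are identified from $k\ell$ times a polylogarithmic number of samples. This is the parameter count up to logarithms. The case $k=1$ is short-and-sparse deconvolution at linear sparsity, with coherent kernels and without an initial guess. Both results rest on a large-deviation form of Hadamard's inequality that depends only logarithmically on the conditioning.

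## 1 Introduction

A blind linear inverse problem asks for both factors of $x=As$, given that $s$ is sparse and that $A$ belongs to a known family $\mathcal A$. Complete dictionary learning is the case in which $A$ applies one $k\times k$ matrix to each of $n$ samples. Other families give blind deconvolution, separation of convolutive mixtures, sensor calibration, and autoregressions driven by sparse shocks. Dictionary learning has a feature that these problems generally lack: its data split into many independent samples. In general there is only one observation, and all of its entries are dependent.

### 1.1 Model identifiability

A *monomial* matrix is the product of a permutation matrix and an invertible diagonal matrix. Such matrices preserve sparsity, so they are the natural ambiguity of the problem.

**Definition 1.1 (Identifiability).** Let $x=A^\natural s^\natural$ with $A^\natural\in\mathcal A$. A criterion $\Phi$ *identifies* $A^\natural$ in $\mathcal A$ if $A^{-1}A^\natural$ is monomial for every $A\in\mathcal A$ with $\Phi(A)\le\Phi(A^\natural)$.

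For dictionary learning, Hu and Huang [2023] proved that an ℓ₁ and volume criterion has this property when the coefficients are sufficiently scattered. Sun and Huang [2025] treat overcomplete dictionaries. Poe et al. [2026] give a deterministic condition for fully observed linear systems and leave its finite-sample analysis open.

For deconvolution, ℓ₁ minimization with a norm constraint on the kernel can prefer a trivial explanation to the true one [Levin et al., 2009, Benichoux et al., 2013]. The known nonconvex methods need a density that vanishes as the kernel length $\ell$ grows, and a signal length polynomial in $\ell$ [Zhang et al., 2018, Kuo et al., 2020]. For a generic kernel, the first of these requires density $p\lesssim\ell^{-2/3}$ and length $n\gtrsim p^2\ell^6$, up to logarithms. Sun and Donoho [2021] allow constant density and short signals, but start from an approximation of the kernel. Injectivity at the parameter count is known for generic bilinear maps [Kech and Krahmer, 2017]. That result does not cover a prescribed family, and it does not concern an ℓ₁ criterion.

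### 1.2 This paper

Split the $N=kn$ coordinates into $k$ blocks of size $n$, called sources, and write $s_j$ for the $j$th block of $s$. We study

$$\underset{A\in\mathcal A}{\text{minimize}}\quad \Phi(A)=|\det A|^{1/n}\prod_{j=1}^k\big\|(A^{-1}x)_j\big\|_1. \tag{1}$$

Our contributions are as follows.

1. We prove that a volume-preserving matrix far from every signed permutation increases the ℓ₁ norm of a sparse random vector, except with exponentially small probability (Theorem 3.1).
2. We deduce that (1) recovers the operator and the input, to any prescribed accuracy, in every family of small enough metric entropy (Theorem 3.2). The entropy condition is sharp up to a constant.
3. For convolutive dictionaries we give a scattering condition that implies exact identifiability (Theorem 4.2). We show that it holds at a nearly optimal sample size (Theorem 4.3).

All results concern global minimizers. We do not give a polynomial-time algorithm for (1).

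## 2 Problem Formulation

The criterion $\Phi$ does not change when a source is rescaled. If $\mathcal A$ is closed under such rescaling, (1) amounts to minimizing $|\det A|$ subject to $x=As$ and $\|s_j\|_1\le1$. For $\mathcal A=\{B\otimes I_n\}$ this is the program of Hu and Huang [2023]. It is also maximum likelihood for Laplace sources with unknown scales. Criteria of this kind have long been used for separation and deconvolution [Bell and Sejnowski, 1995, Bronstein et al., 2005]. What is new here is the guarantee.

We write $s\sim\mathcal{BG}(p)$ if $s_i=b_ig_i$, with independent $b_i\sim\mathrm{Bernoulli}(p)$ and $g_i\sim\mathcal N(0,1)$. Throughout, $p\in(0,1)$ is fixed, $\mu=p\sqrt{2/\pi}=\mathrm E|s_i|$, $N\ge10$ and $\kappa\ge2$. The constants $c,C>0$ depend only on $p$ and may change from line to line. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

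For $V\in\mathbb R^{n\times N}$ with $n\le N$ and singular values $\sigma_1,\dots,\sigma_n$, let

$$\operatorname{vol}(V)=\Big(\prod_i\sigma_i\Big)^{1/n},\qquad \rho(V)=\sum_i\min(1,\sigma_i^2)=\min_L\big(\operatorname{rank}L+\|V-L\|_F^2\big).$$

Thus $\rho(V)\le\varepsilon n$ means that $V$ is small on average, outside a small fraction of directions. A *selection matrix* has rows $\pm e_j^\top$ with distinct indices $j$. A square selection matrix is a signed permutation.

## 3 Global identifiability in arbitrary families

In this section (1) is used with $k=1$. Rescale a candidate $A$ so that $|\det A|=|\det A^\natural|$, and put $V=A^{-1}A^\natural$. The candidate is at least as good as the truth exactly when

$$\|Vs^\natural\|_1\le\|s^\natural\|_1,\qquad \operatorname{vol}(V)=1. \tag{2}$$

Hadamard's inequality gives $\mathrm E\|Vs\|_1\ge\mathrm E\|s\|_1$. This is not enough for a single observation, because $\|Vs\|_1$ need not concentrate when $V$ has a few large singular values. The lower tail is nevertheless controlled by the volume.

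For $V$ of full row rank, let $q_1,\dots,q_n$ be the rows of its polar factor $Q=(VV^\top)^{-1/2}V$, and define

$$\operatorname{mix}(V)=\frac1n\sum_i\min\big(1,(\sigma_i-1)^2\big)+\frac1n\sum_i\big(1-\|q_i\|_\infty\big).$$

This quantity vanishes exactly on selection matrices.

**Theorem 3.1 (Probabilistic Hadamard inequality).** *Let $V\in\mathbb R^{n\times N}$ satisfy $\operatorname{vol}(V)=1$, $\|V\|\le\kappa$ and $\operatorname{mix}(V)\ge\varepsilon$, where $\varepsilon\in(0,1]$. If $s\sim\mathcal{BG}(p)$, then*

$$\Pr\big[\|Vs\|_1\le(1+c\varepsilon^2)\mu n\big]\le2\exp\big(-c\varepsilon^8n/\log\kappa\big).$$

The proof is in Appendix A. If very large singular values carry much of the determinant, then $Vs$ is unlikely to fall in the ℓ₁ ball for reasons of volume. If they do not, Anderson's inequality lets us truncate them at little cost to the determinant.

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there is $\delta=\delta(p,\varepsilon)>0$ with the following property. Let $\mathcal A\ni A^\natural$ be any set of $N\times N$ matrices of condition number at most $\kappa$. Suppose that*

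$$\mathcal V=\big\{A^{-1}A^\natural/\operatorname{vol}(A^{-1}A^\natural):A\in\mathcal A\big\}$$

*is covered by $e^H$ operator-norm balls of radius $\delta$, where $H\ge1$ and*

$$N\ge\delta^{-1}H\log\kappa. \tag{3}$$

*Let $s^\natural\sim\mathcal{BG}(p)$. With probability at least $1-Ce^{-\delta N/\log\kappa}$, every $A\in\mathcal A$ with $\Phi(A)\le\Phi(A^\natural)$, rescaled so that $|\det A|=|\det A^\natural|$, satisfies*

$$\rho(A^{-1}A^\natural-\Pi)\le\varepsilon N,\qquad \|A^{-1}x-\Pi s^\natural\|_1\le\varepsilon N$$

*for some signed permutation $\Pi$. If $\mathcal A$ consists of convolutions on a finite abelian group, $\Pi$ can be taken to be a signed shift.*

**Corollary 3.3.** *Suppose that the matrices in $\mathcal A$ have condition number at most $\kappa$ and lie in a linear space of dimension $d$. Then the conclusion holds when $N\ge C(p,\varepsilon)\,d\log^2\kappa$. The same is true if they have unit norm and are parametrized by $[0,1]^d$ through a map that is $\kappa$-Lipschitz from the maximum norm to the operator norm.*

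The proofs are in Appendix B. We make three observations.

1. The corollary applies to every deconvolution kernel with $\ell$ taps, in any dimension. If $\kappa$ is polynomial in $N$, then a signal of length $O(\ell\log^2N)$ suffices, however coherent the shifts of the kernel are.
2. Exact recovery is impossible in this generality. If $\mathcal A$ consists of the rotations of the first two coordinates, then with probability $(1-p)^2$ the observation does not depend on the rotation.
3. Condition (3) is sharp up to the constant, including the factor $\log\kappa$ (Proposition E.1).

## 4 Exact identifiability of convolutive dictionaries

Let $\Gamma$ be an abelian group of order $n$, such as $\mathbb Z_n$ for periodic signals or $\mathbb Z_m^2$ for images. Index the coordinates by $[k]\times\Gamma$. A *row filter* $w\in\mathbb R^{[k]\times\Gamma}$ defines an $n\times N$ matrix $W$ by

$$(Ws)(t)=\sum_{l,u}w(l,u)\,s_l(t-u).$$

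The entries of $w$ are its *taps*. Each row of $W$ has norm $\|w\|_2$, so $\operatorname{vol}(W)\le\|w\|_2$.

A *filter* is an $N\times N$ matrix made of $k$ row filters. It is *supported on* $T\subseteq\Gamma$ if its taps vanish for $u\notin T$. Products and inverses of filters are filters, and supports add under multiplication. A monomial filter permutes, shifts and rescales the sources. We always assume $0\in T$, and write $2T=T+T$, and so on.

Call a filter $F$ *$(T,\kappa)$-short* if it is supported on $T$, has condition number at most $\kappa$, and satisfies

$$\|F^{-1}-G\|\le(\kappa N)^{-10}\|F^{-1}\|$$

for some filter $G$ supported on $T$. This limits the memory of $F$ and of its inverse. It places no bound on coherence.

### 4.1 Deterministic characterization

Let $\tilde s$ be $s^\natural$ with each source scaled to unit ℓ₁ norm. Let $\operatorname{off}(w)=(\|w\|_2^2-\|w\|_\infty^2)^{1/2}$ be the distance from $w$ to the single-tap filters. For $R\subseteq\Gamma$, let $w_{R^c}$ denote the taps with $u\notin R$.

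**Assumption 4.1 (Scattered over $R$).** The norms $\|s_l^\natural\|_1$ are positive and within a factor 2 of each other, and every row filter satisfies

$$\|W\tilde s\|_1\ \ge\ \operatorname{vol}(W)+N^{-1}\operatorname{off}(w)-N^4\|w_{R^c}\|_2. \tag{4}$$

For $w$ supported on $R=\{0\}$ we have $\operatorname{vol}(W)=\|w\|_2$, and (4) is a quantitative form of the sufficiently scattered condition of Hu and Huang [2023]. In general, $\operatorname{vol}(W)$ is the geometric mean of the magnitude of the frequency response. The last term of (4) allows filters with small tails.

**Theorem 4.2.** *Let $s^\natural$ be scattered over $4T$, and let $\mathcal A\ni A^\natural$ be a set of invertible filters. Suppose that one of the following holds:*

*(a) every $A\in\mathcal A$ is $(T,\kappa)$-short;*

*(b) $A^{-1}$ is supported on $T$ for every $A\in\mathcal A$, and $(A^\natural)^{-1}$ is $(T,\kappa)$-short.*

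*Then $\Phi$ identifies $A^\natural$ in $\mathcal A$.*

Case (a) covers finite impulse responses. Case (b) covers equalizers and autoregressions, causal or not, and puts no conditioning constraint on the candidates. The proof is in Appendix C. It follows the Hadamard argument of Hu and Huang, with blocks of rows in place of single rows, and then shows that the tails cannot sustain a nonzero error.

### 4.2 Probabilistic characterization

**Theorem 4.3.** *Let $s^\natural\sim\mathcal{BG}(p)$ and $\emptyset\ne R\subseteq\Gamma$. If $n\ge Ck|R|\log^{74}N$, then $s^\natural$ is scattered over $R$ with probability at least $1-N^{-10}$.*

**Corollary 4.4.** *If $s^\natural\sim\mathcal{BG}(p)$ and $n\ge Ck|4T|\log^{74}N$, then with probability at least $1-N^{-10}$ the criterion (1) identifies $A^\natural$ exactly, simultaneously for all $\kappa$, $\mathcal A$ and $A^\natural$ as in Theorem 4.2.*

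The proof of Theorem 4.3 is in Appendix D. We have not optimized the exponent 74. A filter of length $\ell$ yields only about $n/\ell$ independent stretches of output, so a direct union bound over its $k\ell$ taps would ask for $n\gtrsim k\ell^2$. Theorem 3.1 avoids this loss for filters far from a single tap, and chaining avoids it for filters near one.

The corollary has the following consequences.

1. **Deconvolution and convolutive mixtures.** Let $\Gamma=\mathbb Z_n$. Let $\mathcal A$ consist of the filters supported on $\{0,\dots,\ell-1\}$, with condition number at most $\kappa$, whose inverse has taps bounded by $\kappa\|A^{-1}\|e^{-|u|/\ell}$. These are short for $T=\{|u|\le11\ell\log(\kappa N)\}$. Hence $n\ge Ck\ell\log(\kappa N)\log^{74}N$ samples suffice, for each fixed $p<1$. One admissible kernel is $e^{-u/\ell}$, $0\le u<\ell$, with $\kappa=O(\ell)$. The correlation between its adjacent shifts tends to one.
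2. **A bound on conditioning alone.** The decay requirement can be dropped at the cost of a factor $\kappa$ in $n$. Indeed, Chebyshev approximation of $A^{-1}=(A^\top A)^{-1}A^\top$ reaches the required accuracy at degree $O(\kappa\log(\kappa N))$, as in Demko et al. [1984].
3. **Dictionary learning.** For $T=\{0\}$, case (b) holds for every invertible dictionary. This recovers the setting of Hu and Huang [2023], with a larger logarithmic factor than they state. Our proof does not use their probabilistic bound.
4. **Optimality.** If $n<k|T|$, some nonzero row filter supported on $T$ annihilates $x$. Adding multiples of it to a row filter of $(A^\natural)^{-1}$ leaves the output unchanged, while the determinant is either constant or unbounded. So the full family in (b) is not identifiable. For intervals $T$, the corollary is therefore optimal up to logarithms.
5. **Nonsingularity is not enough.** In contrast with dictionary learning, some invertible kernels of length $\ell+1$ are not minimizers even when $n$ is of order $\ell^2/\log\ell$ (Proposition E.2).

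## 5 Conclusion

Normalizing by the volume makes ℓ₁ minimization globally correct well beyond dictionary learning. In an arbitrary family, one observation gives accurate recovery once its length exceeds the number of parameters by logarithmic factors. For convolutive dictionaries with short memory, recovery is exact. It remains open whether efficient algorithms can reach these sample sizes, and whether Theorem 4.2(a) holds with shortness assumed only of the ground truth.

## A Proof of Theorem 3.1

We use two classical facts, with $g$ a standard Gaussian vector.

- If $YY^\top\preceq XX^\top$ and $\mathcal K$ is symmetric and convex, then $\Pr[Xg\in\mathcal K]\le\Pr[Yg\in\mathcal K]$ [Anderson, 1955].
- Every $r$-dimensional central section of the unit ℓ₁ ball has volume at most $2^r/r!$ [Meyer and Pajor, 1988].

**Lemma A.1.** *Let $X,Y\in\mathbb R^{n\times N}$ satisfy $YY^\top\preceq XX^\top$, and let $y_i$ be the rows of $Y$. For $t,K>0$,*

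$$\Pr\Big[\|Xg\|_1\le\sqrt{2/\pi}\sum_i\|y_i\|_2-tn\Big]\le\exp\Big(-\frac{t^2n}{2\|Y\|^2}\Big), \tag{5}$$

$$\Pr\big[\|Xg\|_1\le2n\big]\le\exp\Big(\frac{2n}K-\sum_i\log_+\frac{\sigma_i(X)}K\Big). \tag{6}$$

*Proof.* For (5), Anderson's inequality lets us replace $X$ by $Y$. The function $\|Yg\|_1$ has mean $\sqrt{2/\pi}\sum_i\|y_i\|_2$ and Lipschitz constant at most $\sqrt n\|Y\|$, so Gaussian concentration applies.

For (6), let $r$ be the number of singular values above $K$. Anderson's inequality lets us replace $X$ by its best rank-$r$ approximation. The resulting Gaussian vector has density at most $(2\pi)^{-r/2}/\prod_{i\le r}\sigma_i$ on its range. The probability is therefore at most

$$\frac{(4n)^r}{r!\,(2\pi)^{r/2}\prod_{i\le r}\sigma_i}\le\frac{(2n/K)^r}{r!}\prod_{i\le r}\frac K{\sigma_i}\le e^{2n/K}\prod_{i\le r}\frac K{\sigma_i}.\qquad\square$$

*Proof of Theorem 3.1.* Write $s=Dg$ with $D=\operatorname{diag}(b)$, and put $\eta=(p(1-p)\varepsilon/32)^2$.

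**Case 1: $\sum_i\min(1,(\sigma_i-1)^2)\ge\eta n$.** Set $\delta=p\eta/32$, $K=4/\delta$, and

$$\varphi(\sigma)=\min(\sigma,K)+\log_+(\sigma/K).$$

For all $\sigma>0$ we have $\varphi(\sigma)\ge1+\log\sigma+\frac14\min(1,(\sigma-1)^2)$. Since $\sum_i\log\sigma_i=0$,

$$M:=\sum_i\varphi(\sigma_i)\ge(1+\eta/4)n.$$

The function $\psi(x)=\varphi(\sqrt x)$ is concave and vanishes at zero. Let $J$ be the support of $b$. Jensen's inequality gives $\psi(y^\top V^\top Vy)\ge y^\top\psi(V^\top V)y$ for every unit vector $y$. Sum this over an orthonormal eigenbasis of the principal submatrix $(V^\top V)_{JJ}$, padded with zeros. The result is

$$\sum_i\varphi(\sigma_i(VD))\ge\sum_jb_j\,[\psi(V^\top V)]_{jj}.$$

The coefficients of the $b_j$ lie in $[0,K+\log\kappa]$ and sum to $M$. By Chernoff's bound, the right side is at least $(1-\delta)pM$, except with probability $\exp(-\delta^2pn/(2(K+\log\kappa)))$. Fix such a $b$.

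If $\sum_i\log_+(\sigma_i(VD)/K)\ge\delta n$, then (6) gives $\|Vs\|_1>2n$, except with probability $e^{-\delta n/2}$.

Otherwise, let $Y$ be $VD$ with its singular values clipped at $K$. Then

$$\sum_i\|y_i\|_2\ge\|Y\|_*\ge(1-\delta)pM-\delta n\ge(1+\eta/8)pn.$$

Apply (5) with $X=VD$ and $t=\mu\eta/16$. It gives $\|Vs\|_1>(1+\eta/16)\mu n$, except with probability $e^{-c\eta^4n}$.

**Case 2: $\sum_i\min(1,(\sigma_i-1)^2)<\eta n$.** Now $\sum_i(1-\|q_i\|_\infty)\ge\varepsilon n/2$. Separating the singular values above 2, write

$$V=Q+L+Z,\qquad\operatorname{rank}L\le\eta n,\quad\|Z\|\le1,\quad\|Z\|_F^2\le\eta n.$$

Let $P$ be the orthogonal projector onto the row space of $LD$, and set

$$Y=VD(I-P)=(Q+Z)D(I-P).$$

Then $YY^\top\preceq(VD)(VD)^\top$, $\|Y\|\le2$ and $\|Y-QD\|_F\le2\sqrt{\eta n}$. With $x_i=\sum_jq_{ij}^2b_j\in[0,1]$, it follows that

$$\sum_i\|y_i\|_2\ge\sum_i\sqrt{x_i}-2\sqrt\eta\,n\ge\sum_i\frac{x_i(3-x_i)}2-2\sqrt\eta\,n.$$

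The last sum has mean

$$pn+\frac{p(1-p)}2\sum_i\big(1-\|q_i\|_4^4\big)\ge pn+\frac{p(1-p)\varepsilon n}4.$$

Changing $b_j$ changes that sum by at most $\frac32\|Qe_j\|_2^2$, and $\sum_j\|Qe_j\|_2^4\le n$. By McDiarmid's inequality, the sum is at least $pn+p(1-p)\varepsilon n/8$, except with probability $e^{-c\varepsilon^2n}$. For such $b$ we get $\sum_i\|y_i\|_2\ge(1+(1-p)\varepsilon/16)pn$. Then (5) gives $\|Vs\|_1>(1+c\varepsilon)\mu n$, except with probability $e^{-c\varepsilon^2n}$.

In both cases the total failure probability is at most $2\exp(-c\varepsilon^8n/\log\kappa)$. $\square$

## B Proof of Theorem 3.2

**Lemma B.1.** *For $V$ of full row rank, there is a selection matrix $\Pi$ with $\rho(V-\Pi)\le16n\operatorname{mix}(V)$. If $V$ is a square convolution matrix and $\operatorname{mix}(V)<1/4$, then $\Pi$ can be taken to be a signed shift.*

*Proof.* Round each row with $\|q_i\|_\infty>3/4$ to its nearest signed coordinate vector. These vectors use distinct columns, because the columns of $Q$ have norm at most one. Assign unused columns to the other rows, with signs that make the inner products nonnegative. Then $\|Q-\Pi\|_F^2\le8\sum_i(1-\|q_i\|_\infty)$. Also $\rho(V-Q)=\sum_i\min(1,(\sigma_i-1)^2)$. The bound follows from $\rho(V-\Pi)\le2\rho(V-Q)+2\|Q-\Pi\|_F^2$.

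If $V$ is a convolution, so is $Q$. When $\operatorname{mix}(V)<1/4$, all rows are rounded by the first rule, which yields a signed shift. $\square$

*Proof of Theorem 3.2.* Write $s=s^\natural$ and $\theta=((1-p)\varepsilon/11)^2$. Choose $0<\varepsilon_1\le\theta^2/16$, depending only on $\theta$, such that $\sum_{i\le16\varepsilon_1N}\binom Ni\le e^{\theta^2N}$. Take a $2\delta$-net $\mathcal N\subseteq\mathcal V$ with at most $e^H$ points. Let $c_0$ be the constant in Theorem 3.1. We impose three groups of events.

(i) $\|s\|_2^2\le2N$ and $\|s\|_1\le(1+c_0\varepsilon_1^2/2)\mu N$.

(ii) Every $V'\in\mathcal N$ with $\operatorname{mix}(V')\ge\varepsilon_1$ satisfies $\|V's\|_1>(1+c_0\varepsilon_1^2)\mu N$. Theorem 3.1 applies here because $\|V'\|\le\kappa^2$.

(iii) For every other $V'\in\mathcal N$, use Lemma B.1 to fix a decomposition

$$V'=\Pi+L+Z,\qquad\operatorname{rank}L+\|Z\|_F^2\le16\varepsilon_1N,\quad\|Z\|\le1,$$

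and put $z=\Pi s$. We require $\|Zs\|_2\le2\theta\sqrt N$. For every set $B=\{i:u_i>1\}$ with $u\in\operatorname{range}L$, we also require, for both signs,

$$\#\{i\in B:\pm z_i>0\}\le p|B|/2+\theta N. \tag{7}$$

The first requirement in (iii) fails with probability at most $e^{-\theta^2N/2}$, by Gaussian concentration given $b$. The sets $B$ correspond to cells of an arrangement of at most $N$ hyperplanes in $\operatorname{range}L$, so there are at most $e^{\theta^2N}$ of them. By Hoeffding's inequality, (7) fails with probability at most $2e^{-\theta^2N}$. If $\delta$ is small enough, (3) and a union bound show that (i)–(iii) hold with the stated probability.

For $u\in\operatorname{range}L$ we use the identity

$$\|z+u\|_1=\|z\|_1+\|u\|_1-2\sum_{i:\,z_iu_i<0}\min(|z_i|,|u_i|).$$

Let $K=\theta^{-1/2}$. Each minimum is at most $\min(K,|u_i|)+z_i^2/(4K)$. Apply (7) to the sets $\{i:\pm u_i>t\}$ and integrate over $0<t<K$. This gives

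$$\sum_{i:\,z_iu_i<0}\min(K,|u_i|)\le\frac p2\|u\|_1+2K\theta N.$$

Consequently,

$$\|z+u\|_1\ge\|z\|_1+(1-p)\|u\|_1-5\sqrt\theta\,N. \tag{8}$$

Now let $V\in\mathcal V$ satisfy (2), and let $V'$ be a net point within $2\delta$ of it. Then $\|(V-V')s\|_1\le3\delta N$. For small $\delta$, (i) and (ii) force $\operatorname{mix}(V')<\varepsilon_1$. Thus $Vs=z+Ls+e$, where $\|e\|_1\le(2\theta+3\delta)N\le3\theta N$. By (2) and (8), $\|Ls\|_1\le8\sqrt\theta N/(1-p)$. Therefore

$$\|Vs-\Pi s\|_1\le\frac{11\sqrt\theta}{1-p}N=\varepsilon N,\qquad\rho(V-\Pi)\le2\theta^2N+8\delta^2N\le\varepsilon N.$$

The statement about convolutions follows from Lemma B.1. $\square$

*Proof of Corollary 3.3.* Normalize all candidates to have unit operator norm. Two such candidates satisfy

$$\|A^{-1}-A'^{-1}\|\le\kappa^2\|A-A'\|,\qquad|\operatorname{vol}A-\operatorname{vol}A'|\le\kappa\|A-A'\|.$$

Since $\|A^\natural\|/\operatorname{vol}A^\natural\le\kappa$, the map onto $\mathcal V$ is $2\kappa^3$-Lipschitz. A volumetric net gives $H\le Cd\log(\kappa/\delta)$ in both cases. $\square$

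## C Proof of Theorem 4.2

Absorb the source norms into $A^\natural$, so that $x=\tilde A\tilde s$. Suppose that $\Phi(A)\le\Phi(A^\natural)$. Let $V=\Lambda A^{-1}\tilde A$, where $\Lambda$ rescales the sources so that each row filter $w_j$ of $V$ has unit ℓ₂ norm. By Fischer's block form of Hadamard's inequality,

$$\prod_j\|W_j\tilde s\|_1\le|\det V|^{1/n}\le\prod_j\operatorname{vol}(W_j). \tag{9}$$

Put $\omega=\max_j\operatorname{off}(w_j)$ and $\theta=\max_j\|(w_j)_{(4T)^c}\|_2$. We bound each of these by the other.

**Tails.** Let $M$ be a filter supported on $2T$. We claim that $V-M$ lies within $N^{-9}\|V-M\|$ of a filter supported on $4T$, and that $4T$ can be replaced by $2T$ when $M=0$.

In case (a), let $F=A\Lambda^{-1}$. The filter $Y=F(V-M)=\tilde A-FM$ is supported on $3T$, or on $T$ if $M=0$. We have $V-M=\Lambda A^{-1}Y$. The row norms of $A^{-1}\tilde A$ lie between its extreme singular values, so $\Lambda$ has condition number at most $2\kappa^2$. Replacing $A^{-1}$ by its approximation $G$ therefore causes an error of at most $2\kappa^3(\kappa N)^{-10}\|V-M\|$.

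In case (b), the filter $Y=(V-M)\tilde A^{-1}=\Lambda A^{-1}-M\tilde A^{-1}$ has the same support properties, and $V-M=Y\tilde A$. Replacing $A^\natural$ by its approximation $G$ causes an error of at most $2\kappa(\kappa N)^{-10}\|V-M\|$. This proves the claim.

Take $M=0$. Since $\|V\|\le\|V\|_F=\sqrt N$, the taps of each $w_j$ outside $2T$ have norm at most $N^{-8}$. In particular $\theta\le N^{-8}$.

**Scattering.** Let $r_j=\|W_j\tilde s\|_1/\operatorname{vol}(W_j)$. If $\operatorname{off}(w_j)\ge N^5\theta$, then (4) and $\operatorname{vol}(W_j)\le1$ give

$$r_j\ge1+\operatorname{off}(w_j)/N-N^4\theta\ge1.$$

Otherwise $\operatorname{off}(w_j)\le N^{-3}$. All singular values of $W_j$ then exceed $1/2$, and (4) gives $r_j\ge1-2N^4\theta$. By (9), $\prod_jr_j\le1$. Hence $\omega/N-N^4\theta\le4kN^4\theta$, and so

$$\omega\le5N^6\theta. \tag{10}$$

It follows that each $w_j$ has a tap of modulus close to one, which must lie in $2T$. Let $M$ keep only these taps. Then $\|V-M\|\le\sqrt N\omega$, and the claim gives $\theta\le N^{-8}\omega$. Together with (10), this forces $\omega=0$. Thus $V$ is invertible and has one nonzero entry in each row, so it is monomial. $\square$

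## D Proof of Theorem 4.3

Write $s=s^\natural=Dg$, $\lambda=\log N$ and $d=k|R|$. Each exceptional event below has probability at most $N^{-20}$, and there are at most $N^5$ of them. First, we may assume $\|g\|_2\le2\sqrt N$ and

$$\Big|\frac{\|s_l\|_1}{\mu n}-1\Big|\le C\sqrt{\lambda/n}\qquad\text{for all }l. \tag{11}$$

This gives the first part of Assumption 4.1.

We use two published estimates. In both, $\mathsf N(\cdot,t)$ denotes a covering number at radius $t$.

**Dual Sudakov inequality** [Pajor and Tomczak-Jaegermann, 1986]. For the Euclidean unit ball $\mathbb B$, covered in any norm $\|\cdot\|_\circ$, we have $\log\mathsf N(\mathbb B,t)\le C(\mathrm E\|g\|_\circ)^2/t^2$.

**Chaos bound** [Krahmer et al., 2014, Theorem 3.1, combined with Dudley's bound]. Let $\mathcal M$ be a set of matrices with Frobenius norms at most $f$ and operator norms at most $h$. Let $\mathcal I\ge\int_0^\infty\sqrt{\log\mathsf N(\mathcal M,t)}\,dt$, with covering in the operator norm. Then

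$$\sup_{B\in\mathcal M}\Big|\|Bg\|_2^2-\|B\|_F^2\Big|\le C\big(\mathcal I(\mathcal I+f)+fh\big)+t,$$

except with probability $2\exp\big(-c\min\{t^2/(h^2(\mathcal I+f)^2),\,t/h^2\}\big)$.

**Lemma D.1 (Growth around a single tap).** *Let $\gamma=c\lambda^{-3/2}\le1$, with $c$ small enough. Outside the exceptional events, every $w$ supported on $R$ and every $a\in[k]\times R$ satisfy*

$$\|W\tilde s\|_1\ge|w(a)|+\gamma\|w-w(a)e_a\|_2.$$

*Proof.* For $a=(l,u)$, let $s_a(t)=s_l(t-u)$, let $\xi_a=\operatorname{sign}(s_a)$, and let $O_a$ be the zero set of $s_a$. For $\alpha\in\mathbb R$ and any vector $y$,

$$\|\alpha s_a+y\|_1\ge|\alpha|\,\|s_a\|_1+\|y_{O_a}\|_1-|\langle\xi_a,y\rangle|.$$

By (11), it suffices to prove

$$\|(Ws)_{O_a}\|_1-|\langle\xi_a,Ws\rangle|\ge cn\lambda^{-3/2} \tag{12}$$

for all unit vectors $w$ supported on $R$ with $w(a)=0$.

*Pair statistics.* Let $a'\ne a$. Each pair $(s_a(t),s_{a'}(t))$ consists of two distinct coordinates of $s$, and it shares a coordinate with at most two other such pairs. The $n$ pairs therefore split into three classes, each of independent pairs. Subgaussian concentration gives

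$$|\langle\xi_a,s_{a'}\rangle|\le C\sqrt{n\lambda},\qquad|O_a\setminus O_{a'}|\ge\beta n,\quad\text{where }\beta=p(1-p)/2. \tag{13}$$

In particular $|\langle\xi_a,Ws\rangle|\le C\sqrt{nd\lambda}$. For the remaining estimates, condition on a support $b$ that satisfies the second bound in (13).

*Entropy.* Maximizing over the characters $\chi$ of $\Gamma$,

$$\|W\|=\max_\chi\Big(\sum_l\Big|\sum_{u\in R}w(l,u)\chi(u)\Big|^2\Big)^{1/2}\le\sqrt d\,\|w\|_2.$$

For Gaussian $w$, each of the $n$ terms has mean at most $\sqrt d$ and is $\sqrt d$-Lipschitz. Hence $\mathrm E\|W\|\le C\sqrt{d\lambda}$. In the norm $w\mapsto\|W\|$, the dual Sudakov inequality and the volumetric bound give

$$\log\mathsf N(\mathbb B,t)\le\min\Big\{\frac{Cd\lambda}{t^2},\ d\log\Big(1+\frac{2\sqrt d}t\Big)\Big\}. \tag{14}$$

The entropy integral is therefore at most $C\sqrt d\,\lambda^{3/2}$.

*Energy on the zero set.* Let $B_w$ consist of the rows of $WD$ indexed by $O_a$. Then $\|B_w-B_{w'}\|\le\|W-W'\|$, and

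$$\|B_w\|_F^2=\sum_{a'\ne a}w(a')^2\,|O_a\setminus O_{a'}|\in[\beta n,n].$$

The chaos bound with $f=\sqrt n$, $h=\sqrt d$ and $t=\beta n/4$ gives, uniformly in $w$,

$$\|(Ws)_{O_a}\|_2^2\ge\beta n/2. \tag{15}$$

*Spread of the energy.* We next bound the largest coordinates, a device used for random convolutions by Dirksen and Mendelson [2023]. Let $\|z\|_{(m)}$ be the ℓ₂ norm of the $m$ entries of $z$ that are largest in modulus.

Take nets of $\mathbb B$ as in (14), at radii $t_i=2^{-i}\sqrt d$. Start with $\{0\}$ at $i=0$ and stop when $t_i\le N^{-1/2}$. Each $w\in\mathbb B$ is then a sum of $O(\lambda)$ increments and a remainder. The remainder contributes at most $N^{-1/2}\|g\|_2\le2$ to $\|Ws\|_{(m)}$.

At level $i$ there are at most $\exp(Cd\lambda/t_i^2)$ possible increments $v$. Each has $\|v\|_2\le2$, and its matrix has $\|V\|\le3t_i$. For a fixed increment, the function $g\mapsto\|VDg\|_{(m)}$ is $3t_i$-Lipschitz. Its mean is at most $\sqrt m\,\mathrm E\|VDg\|_\infty\le C\sqrt{m\lambda}$. Since $t_i^2\le d$, Gaussian concentration and a union bound control all increments at this level by $C\sqrt{m\lambda}+C\sqrt{d\lambda}$, except with probability $N^{-20}$. Summing over levels,

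$$\sup_{w\in\mathbb B}\|Ws\|_{(m)}\le C\lambda^{3/2}\big(\sqrt m+\sqrt d\big).$$

Choose $m=\lceil cn/\lambda^3\rceil$ so that the square of this bound is at most $\beta n/4$. By (15), the entries of $(Ws)_{O_a}$ outside its $m$ largest have energy at least $\beta n/4$. Each of them has modulus at most $\sqrt{\beta n/(4m)}$. Hence

$$\|(Ws)_{O_a}\|_1\ge\tfrac12\sqrt{\beta nm}\ge cn\lambda^{-3/2}.$$

Since $n\ge Cd\lambda^4$, this is at least twice the bound on $|\langle\xi_a,Ws\rangle|$. This proves (12). $\square$

*Proof of Theorem 4.3.* Let $F(w)=\|W\tilde s\|_1$ and $\theta=\|w_{R^c}\|_2$. The function $F$ is a seminorm with $F(w)\le\|w\|_1$. Lemma D.1 therefore gives, for every row filter $w$ and every $a\in[k]\times R$,

$$F(w)\ge|w(a)|+\gamma\|w-w(a)e_a\|_2-2\sqrt N\,\theta. \tag{16}$$

Set $\varepsilon=(\gamma^3/200)^2$ and define the deterministic set

$$\mathcal B=\big\{w:\operatorname{vol}(W)=1,\ \|w\|_2\le4/\gamma,\ \|w_{R^c}\|_2\le N^{-2},\ \operatorname{mix}(W)\ge\varepsilon\big\}.$$

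It contains an ℓ₂ net of radius $3N^{-2}$ with at most $e^{Cd\lambda}$ points, and its members have $\|W\|\le N$. The sample size gives $c\varepsilon^8n/\lambda\ge Cd\lambda$. So Theorem 3.1 and a union bound give $\|Ws\|_1\ge(1+c\varepsilon^2)\mu n$ at all net points.

By (11), replacing $s/(\mu n)$ by $\tilde s$ changes the ℓ₁ norm by at most

$$C\|w\|_1\sqrt{\lambda/n}\le C\gamma^{-1}\sqrt{d\lambda/n}.$$

Moving from a net point to a nearby member of $\mathcal B$ changes $F$ by at most $3N^{-3/2}$. Both errors are small compared with $\varepsilon^2$, so

$$F(w)\ge1+c\varepsilon^2\qquad\text{for all }w\in\mathcal B. \tag{17}$$

We now verify (4). If $\theta>N^{-3}\|w\|_2$, its right side is negative. If $\operatorname{vol}(W)=0$, it follows from (16). By homogeneity we may therefore assume $\operatorname{vol}(W)=1$ and $\theta\le N^{-3}\|w\|_2$. Then (16) gives $F(w)\ge\gamma\|w\|_2/2$. There are three cases.

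If $\|w\|_2>4/\gamma$, then $F(w)\ge1+\gamma\|w\|_2/4$, which implies (4).

If $\|w\|_2\le4/\gamma$ and $\operatorname{mix}(W)\ge\varepsilon$, then $w\in\mathcal B$. Now (17) implies (4), because $\operatorname{off}(w)/N\le4/(\gamma N)\le c\varepsilon^2$.

In the remaining case, Lemma B.1 gives a selection matrix $\Pi$ with $\rho(W-\Pi)\le16\varepsilon n$. Write each singular value of $W-\Pi$ as $\min(1,\sigma)\max(1,\sigma)$ and apply Cauchy–Schwarz:

$$\|W-\Pi\|_*\le\sqrt{\rho(W-\Pi)}\,\sqrt{n+\|W-\Pi\|_F^2}\le\frac{24n\sqrt\varepsilon}\gamma\le\frac{n\gamma^2}8.$$

Thus $\|w\|_\infty\ge\langle W,\Pi\rangle/n\ge1-\gamma^2/8$. The largest tap $a$ lies in $[k]\times R$, since $\theta\le N^{-2}$. Put $\omega=\operatorname{off}(w)$.

- If $\omega\ge\gamma/2$, then $1\le|w(a)|+\gamma\omega/4$.
- If $\omega<\gamma/2$, then $1=\operatorname{vol}(W)\le\|w\|_2\le|w(a)|+\omega^2\le|w(a)|+\gamma\omega/2$.

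Either way, (16) gives $F(w)\ge1+\gamma\omega/2-2\sqrt N\theta$, which implies (4). $\square$

## E Necessity of the hypotheses

**Proposition E.1.** *Let $C\le\log\kappa\le N$. There is a family of at most $e^H$ matrices of condition number at most $\kappa$, with $H\log\kappa\le C'N$, that has the following property. With probability at least $1-e^{-cN/\log\kappa}$, every minimizer of (1) with $k=1$ rotates $\lfloor N/4\rfloor$ disjoint pairs of input coordinates by $45^\circ$. Here $C'$ depends only on $p$.*

*Proof.* Let $r=\lceil N/\log\kappa\rceil$ and $m=\lceil2r/(1-p)\rceil\le N/2$. For each $r$-subset $B\subseteq[m]$, let $V_B$ multiply the coordinates in $B$ by $\kappa$ and rotate $\lfloor N/4\rfloor$ fixed disjoint pairs outside $[m]$ by $45^\circ$. Let $\mathcal A$ consist of $A^\natural=I$ and all the $V_B^{-1}$. It has at most $2^m$ members.

With the stated probability, some $B$ misses the support of $s^\natural$. For this $B$,

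$$\Phi(V_B^{-1})/\Phi(I)\le\sqrt2\,\kappa^{-r/N}\le\sqrt2/e<1.$$

So the identity is not a minimizer. $\square$

**Proposition E.2.** *Let $k=1$ and $\Gamma=\mathbb Z_n$, and let $\ell$ be a proper divisor of $n$ with $\ell\ge C\sqrt{n\log n}$. There is an invertible kernel supported on $\{0,\dots,\ell\}$ such that, with probability at least $1-1/n$, another kernel supported there has strictly smaller $\Phi$.*

*Proof.* Let the true frequency response be $a(z)=1-rz^\ell$ on the $n$th roots of unity, with $r<1$ to be chosen. Let $\hat s$ be the unitary Fourier transform of $s^\natural$. With the stated probability, $\|s^\natural\|_1\ge\mu n/2$ and $0<|\hat s(z)|\le t/3$ for all $z$, where $t$ is a constant multiple of $\sqrt{\log n}$.

Let $e$ be the real polynomial of degree less than $\ell$ that equals $\hat s/(\hat s+t)-1$ at the $\ell$th roots of unity. These values have modulus at most $3/2$. Take the candidate $a'=a+(1-r)e$.

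At the $\ell$th roots of unity, $a/a'=1+t/\hat s$, which has modulus at least 2. At all other frequencies, $a/a'\to1$ as $r\to1$, uniformly on our event. In the limit the candidate input is $s^\natural+h$, where $\hat h$ equals $t$ at the $\ell$th roots of unity and vanishes elsewhere. The vector $h$ is a comb with $\|h\|_1=t\sqrt n$. Hence

$$\limsup_{r\to1}\frac{\Phi(a')}{\Phi(a)}\le\Big(1+\frac{2t}{\mu\sqrt n}\Big)2^{-\ell/n}<1$$

when $C$ is large. The bound is uniform on the event, so one deterministic $r$ close to 1 works. $\square$
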